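# Arbitrarily many reentrant glass transitions in generalized Sherrington–Kirkpatrick models without reflection symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-field Sherrington–Kirkpatrick model with the Ising spin replaced by a finite traceless diagonal operator $\hat U$. For every $k$ we construct an operator whose equilibrium state freezes and melts at least $k$ times within an arbitrarily narrow relative range of temperatures. Each of the $k$ glass windows ends in two continuous Almeida–Thouless transitions, with full replica symmetry breaking just inside them. With reflection symmetry, the glass never melts below an equilibrium Almeida–Thouless point. For every nonzero traceless $n\times n$ operator, replica symmetry is broken at all $T\le \operatorname{Tr}\hat U^2/(40n)$, in units of the coupling strength.

## I. Introduction

The Sherrington–Kirkpatrick (SK) model [1] is the standard solvable spin glass, and its phase diagram is now known rigorously. In zero field it has one transition, with full replica symmetry breaking (FRSB) at every lower temperature [2]. In a uniform field the replica symmetric (RS) phase ends at the Almeida–Thouless (AT) line [3,4], and FRSB holds beyond it [5].

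Orientational glasses lead to generalized SK (GSK) models, in which each site carries a traceless diagonal operator $\hat U$. The operator is *reflection symmetric* if all its odd powers are traceless. Schelkacheva, Tareyeva and Chtchelkatchev obtained FRSB solutions by replica expansion, first for symmetric operators [6], then for weakly asymmetric ones [7], and finally with no smallness assumption [8]. The construction of Ref. [8] applies near a temperature $T_c$ where the replicon eigenvalue of the RS solution vanishes. It leaves open whether $T_c$ is unique and how far below it the glass extends.

Here we show that this restriction to a neighbourhood of $T_c$ cannot be removed. The neighbourhood cannot even be given a relative size independent of $\hat U$. We construct operators, arbitrarily close in relative norm to symmetric ones, for which the glass forms and melts any prescribed number of times just below the first transition. The statements concern the global optimizer of the Parisi formula, so first-order transitions do not preempt these phases.

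Melting on cooling is known in the Ghatak–Sherrington model and its relatives [9,10], and a double dynamical reentrance was found in a spin-1 structural-glass model [11]. Those models have a crystal field, which makes the single-site weights depend on temperature. Reentrant ferromagnetic boundaries arise with biased couplings [12]. Other recent rigorous examples of unusual phase diagrams use multispin interactions [13]. Our model has centered Gaussian pair couplings and no field of any kind. We know of no earlier proof of even one reentrance in this setting.

We also prove two limits on the effect. With reflection symmetry there is no melting below an equilibrium AT point. With or without symmetry, there is none below a universal multiple of the mean square eigenvalue of $\hat U$.

## II. Reentrant GSK model

### A. Equilibrium states and results

The Hamiltonian is $\hat H=-\sum_{i<j}J_{ij}\hat U_i\hat U_j$, where the $J_{ij}$ are independent centered Gaussians of variance $1/N$. Let $\nu$ be the uniform law on the $n$ eigenvalues of $\hat U\ne0$, counted with multiplicity. It has mean zero. With $\beta=1/T$, put
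$$F(\beta)=\lim_{N\to\infty}N^{-1}\,\mathbb E\log\int e^{-\beta H}d\nu^{\otimes N}.$$
This function is convex and nonnegative. Define
$$\Phi_y(x)=\log\int e^{xu+yu^2/2}\,d\nu(u),\qquad \kappa_j(y,x)=\partial_x^j\Phi_y(x).$$
The $\kappa_j$ are the cumulants of the tilted law $\langle\cdot\rangle_{y,x}$. We write $E_v$ for the average over $x=\sqrt v\,z$, with $z$ standard Gaussian. Integration by parts and the Cauchy–Schwarz inequality give
$$E_v\kappa_1^2\ge v\,(E_v\kappa_2)^2.\tag{1}$$

For real $\ell$ and a compactly supported probability measure $\mu$ on $[0,\infty)$, put $m(s)=\mu[0,s]$. Let $\Psi$ solve
$$\Psi_s+\tfrac12(\Psi_{xx}+m\Psi_x^2)=0,\qquad \Psi(s,\cdot)=\Phi_{\ell-s}\ \text{ for } s\ge\max\operatorname{supp}\mu,$$
and set
$$\mathcal P_\beta(\ell,\mu)=\Psi(0,0)+\frac{\int s^2d\mu-\ell^2}{4\beta^2},\qquad P(\ell)=\inf_\mu\mathcal P_\beta(\ell,\mu).$$
We use two known facts.

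**(F1)** The Parisi formula for bounded spins [14], in the form of Refs. [15,16], states that $F=\max_{\ell\ge0}P(\ell)$. The function $P(\ell)+\ell^2/(4\beta^2)$ is convex on $\mathbb R$. The infimum is attained by a measure on $[0,\beta^2\|\hat U\|^2]$. This measure is unique, since $\mathcal P_\beta$ is strictly convex in $\mu$ [17].

**(F2)** Let $dX=m\Psi_x\,ds+dB_s$, with $X_0=0$ and $B$ a Brownian motion. Put $\Gamma(s)=\mathbb E\Psi_x(s,X_s)^2$. Then $\mu$ is the minimizer if and only if it is carried by the maximizers of
$$G(s)=\int_0^s\bigl(\Gamma(t)-t/\beta^2\bigr)dt.$$
The $x$-derivatives of $\Psi$ are bounded and depend continuously on $(\ell,\mu)$, uniformly in $x$ and bounded $s$. One has $\Gamma'=\mathbb E\Psi_{xx}^2$ and, where $m$ is constant,
$$\Gamma''=\mathbb E[\Psi_{xxx}^2-2m\Psi_{xx}^3],\qquad \Gamma'''=\mathbb E[\Psi_{xxxx}^2-12m\Psi_{xx}\Psi_{xxx}^2+6m^2\Psi_{xx}^4].\tag{2}$$
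These are the usual first-variation and Itô formulas; see Ref. [18] and Sec. 2 of Ref. [5]. They are written there for Ising spins. The derivations use only convexity of the functional and bounds on the derivatives of the terminal datum, so they apply here.

An *equilibrium* is a pair $(\ell,\mu)$ in which $\ell\ge0$ maximizes $P$ and $\mu$ is the corresponding minimizer. Here $\ell/\beta^2$ is the self-overlap, and the Parisi function is $\beta^{-2}$ times the quantile function of $\mu$. A temperature is *RS* if some equilibrium has $\mu$ equal to a point mass. Otherwise it is *glassy*.

The RS functional and its derivatives are
$$f(y,v)=\mathcal P_\beta(y+v,\delta_v)=E_v\Phi_y-\frac{y^2+2yv}{4\beta^2},$$
$$2f_v=E_v\kappa_2-\frac y{\beta^2},\qquad 2f_y=E_v(\kappa_2+\kappa_1^2)-\frac{y+v}{\beta^2}.$$
The RS equations and the replicon eigenvalue read
$$v=\beta^2E_v\kappa_1^2,\qquad y=\beta^2E_v\kappa_2,\qquad \lambda=1-\beta^2E_v\kappa_2^2,\tag{3}$$
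and $q_{\rm RS}=v/\beta^2$.

**Lemma 1.** *An equilibrium $(y+v,\delta_v)$ satisfies (3), with $\lambda\ge0$ and $0<y\le\beta$.*

*Proof.* Since $G$ is maximal at $v$, we have $\Gamma(v)=v/\beta^2$ and $\Gamma'(v)\le\beta^{-2}$. If $v=0$, this uses $\Gamma\ge0$. The semiconvex function $P$ is touched from above at $\ell=y+v$ by $f(\cdot-v,v)$, so $P'(\ell)=f_y$. At $\ell=0$ this derivative would be positive. Hence $\ell>0$ and $f_y=0$. Finally, $y^2\le\beta^4E_v\kappa_2^2\le\beta^2$. ∎

**Theorem 1.** *For every integer $k\ge1$ and every $\tau>0$ there are a finite traceless diagonal operator $\hat U$ and temperatures $T_-<T_+<(1+\tau)T_-$ with the following properties.*

1. *Every $T\ge T_+$ is RS, and so is $T_-$. At every RS temperature $T\ge T_-$, the equilibrium is unique and $q_{\rm RS}>0$.*
2. *The range $(T_-,T_+)$ contains $k$ disjoint open intervals of glassy temperatures. An interval of RS temperatures lies between any two of them, and another lies below the last.*
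3. *At both ends of each of these $k$ intervals the equilibrium is RS with $\lambda=0$, and the equilibria at nearby temperatures converge to it. Inside the interval and sufficiently near an end, every equilibrium measure has a nondegenerate interval as its support. The Parisi function there is thus continuous and nonconstant.*
4. *There is a reflection symmetric diagonal $\hat U_0$ with $\|\hat U-\hat U_0\|\le\tau\|\hat U_0\|$.*

**Theorem 2.** *Let $\hat U\neq0$ be a traceless diagonal $n\times n$ operator, and put $\sigma^2=\operatorname{Tr}\hat U^2/n$.*

1. *If $\hat U$ is reflection symmetric and has an RS equilibrium with $\lambda=0$ at $T_c$, then every $T<T_c$ is glassy.*
2. *For any such $\hat U$, symmetric or not, every solution of (3) with $\lambda\ge0$ has $T>\sigma^2/40$. In particular, every $T\le\sigma^2/40$ is glassy.*

The construction starts from a simple observation. For a solution of (3) with $v>0$,
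$$\lambda=\beta^2D/v,\qquad D=E_v\kappa_1^2-vE_v\kappa_2^2.$$
If $\kappa_1$ were proportional to $x$ on each half-line, $D$ would vanish for all $v$, even with unequal slopes. Such a response occurs in nonnegative principal component analysis [19]. We take a law close to this marginal one and let a slow modulation of its tails decide the sign of $D$.

### B. The single-site law

In this subsection and the next, $\nu$ is an auxiliary continuous law, for which we use only the single-site quantities and Eq. (3). Fix a small $\epsilon>0$ and parameters $h,\theta\in[0,1]$, and put
$$d\nu\propto\exp\Bigl(-\frac{u^2}2+\epsilon\int_0^u\bigl(|t|+\eta(t)b(t)\bigr)dt\Bigr)du,\tag{4}$$
$$b(u)=-h-\theta e^{-u^2/2}+\frac12\int_0^ue^{-t^2/2}dt,\qquad \eta(u)=\exp\Bigl[-\frac1\epsilon\sin^2\bigl(\epsilon^2\log\log(e+u^2)\bigr)\Bigr].$$
The function $\eta$ takes each of the values $1$ and $e^{-1/\epsilon}$ at arbitrarily large $u$. It tends to $1$ locally uniformly as $\epsilon\to0$, and
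$$|u\eta'/\eta|\le2\epsilon/\log(e+u^2).\tag{5}$$
Write $\eta_v=\eta(\sqrt v)$. For $v\ge1$, Eq. (5) gives $\eta_v\ge v^{-\epsilon}/2$.

Below, $y\in Y=[0,3/4]$, the constants $c,C>0$ are absolute, and $\epsilon$ is sufficiently small. Set
$$a=\frac1{1-y},\qquad a_\pm=\frac1{1-y\mp\epsilon},\qquad c_\pm=\epsilon a_\pm\bigl(-h\pm\sqrt{\pi/8}\bigr),\qquad\psi(x)=\kappa_1-a_\pm x.$$
In functions of $x$, the sign $\pm$ is that of $x$. A bar denotes the average over both signs, so that $\bar a=(a_++a_-)/2$.

Let $w(u)=|u|+b(u)$ and $w_a(u)=\mathbb Ew(u+\sqrt a z)$. Expanding (4) and using dominated convergence gives
$$\kappa_1=ax+\epsilon a\,w_a(ax)+o(\epsilon).\tag{6}$$
This holds with all derivatives in $x$ and $y$, locally uniformly in $x$ and uniformly in $y,h,\theta$. We also need estimates valid for all $x$.

**Lemma 2.** *One has*
$$|\psi-c_\pm\eta(a_\pm x)|+|\psi'|+|\partial_y\psi'|\le\frac{C\epsilon}{1+|x|},\qquad|\kappa_3|+|\kappa_4|\le\frac{C\epsilon}{(1+|x|)^2}.$$
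*At fixed $\epsilon$, $x\psi'(x)\to0$ as $|x|\to\infty$, uniformly in $y$.*

*Proof.* Take $x\ge0$; the other case is analogous. Let $I'=\eta b$. Then $|I^{(j+1)}(u)|\le C(1+|u|)^{-j}$ for $j=0,1,2$, and $uI''(u)\to0$ at infinity. Put $\xi=a_+x$ and $u=\xi+\sqrt{a_+}\zeta$. Under $\langle\cdot\rangle_{y,x}$, the density of $\zeta$ is proportional to
$$\exp\Bigl(-\tfrac12\bigl(1-\epsilon a_+I''(\xi)\bigr)\zeta^2+\epsilon\sqrt{a_+}I'(\xi)\zeta+\epsilon r\Bigr).$$
Here $r$ is the remainder after the quadratic Taylor polynomial of $I$ at $\xi$, minus $u^2\mathbf 1_{u<0}$. It satisfies
$$|r|\le C\zeta^2,\qquad |r|\le C(1+|\zeta|)^5(1+x)^{-2}.$$
For the second bound, use $(1+|t|)^{-1}\le(1+|t-\xi|)/(1+\xi)$ and note that $u<0$ forces $\sqrt{a_+}|\zeta|>\xi$.

Since $|e^{\epsilon r}-1|\le\epsilon|r|e^{\epsilon|r|}$, the first four cumulants of $\zeta$ differ by $O(\epsilon(1+x)^{-2})$ from those of the Gaussian obtained by dropping $r$. This proves every claim except the one on $\partial_y\psi'$. That one follows from
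$$\partial_y\psi'=\tfrac12\kappa_4+\kappa_1\kappa_3+(\kappa_2+a_\pm)\psi'.\qquad∎$$

Next we show that
$$E_v\kappa_4\le-c\,\epsilon\,\eta_v(1+v)^{-3/2}\qquad\text{for all }v\ge0.\tag{7}$$
The function $a_\pm z$ is orthogonal to $z^3-3z$. Three integrations by parts, Lemma 2 and Eq. (5) therefore give
$$v^{3/2}E_v\kappa_4=\mathbb E\bigl[(z^3-3z)\psi(\sqrt vz)\bigr]=-\eta_v\Bigl[\frac{c_+-c_-}{\sqrt{2\pi}}+O(\epsilon^2)\Bigr]+O\Bigl(\frac\epsilon{\sqrt v}\Bigr).\tag{8}$$
We used that $\eta(a_\pm\sqrt vz)/\eta_v$ lies between $|a_\pm z|^{2\epsilon}$ and $|a_\pm z|^{-2\epsilon}$. Since $c_+-c_-\ge\epsilon$, this proves (7) for $v$ above an absolute constant. For bounded $v$, Eq. (6) gives
$$E_v\kappa_4=-\tfrac12\epsilon a^4(1+a+a^2v)^{-3/2}+o(\epsilon),$$
which completes the proof of (7).

Gaussian integration by parts on each half-line yields, for $v>0$,
$$E_v\kappa_2=\bar a+\frac{E_v[x\psi]}v,\qquad \frac{E_v\kappa_1^2}v=\overline{a^2}+\frac{E_v[2a_\pm x\psi+\psi^2]}v,\tag{9}$$
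$$D=\sqrt{\frac v{2\pi}}\,A(y)+E_v\psi^2+R,\qquad A(y)=2(a_+-a_-)\psi(0)-\int\psi'^2dx,\tag{10}$$
where
$$R=\frac1{\sqrt{2\pi}}\int\bigl(x\psi'(x)\bigr)^2\Big|_{x=\sqrt vz}\frac{1-e^{-z^2/2}}{z^2}\,dz.$$
Thus $R\ge0$, and Lemma 2 gives $R\to0$ as $v\to\infty$, uniformly in $y$. By (7) and (9), $E_v\kappa_2$ decreases strictly to $\bar a$.

The function $M(y)=y\overline{a^2}-\bar a=y^2(\bar a/y)'$ has derivative $2y\overline{a^3}$. It has a single zero $y_*=\frac12+O(\epsilon)$ in $Y$, and $|M(y)|\ge c|y-y_*|$. Define
$$\beta_*^{-2}=\min_{0<y\le3/4}\frac{\bar a}y=\frac{\bar a(y_*)}{y_*}=4+O(\epsilon),\qquad\beta_0^{-2}=\beta_*^{-2}+\epsilon^2.$$

We now choose $h$ and $\theta$. The mean of $\nu$ is $\epsilon w_1(0)+o(\epsilon)$, where
$$w_a(0)=\sqrt{2a/\pi}-h-\theta/\sqrt{1+a}.\tag{11}$$
The mean is positive at $h=0$ and negative at $h=1$. Its $h$-derivative is $-\epsilon\operatorname{Cov}(u,\int_0^u\eta)<0$. It therefore vanishes at a unique $h(\theta)=\sqrt{2/\pi}-\theta/\sqrt2+o(1)$, which is continuous in $\theta$.

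By (6) and Lemma 2, $\epsilon^{-2}A=a^3\mathcal E(a)+o(1)$ in $C^1(Y)$, with
$$\mathcal E(a)=4w_a(0)-\int(w_a'-\operatorname{sgn})^2=4\sqrt{\frac a\pi}-4h-\frac{4\theta}{\sqrt{1+2a}}-\sqrt{\frac\pi{1+a}}\Bigl(\frac14+\frac{\theta^2}{2(1+a)}\Bigr).$$
In particular $\mathcal E'\ge c$. At $h=h(\theta)$,
$$\mathcal E(2)=4\theta\Bigl(\frac1{\sqrt2}-\frac1{\sqrt5}\Bigr)-\sqrt{\frac\pi3}\Bigl(\frac14+\frac{\theta^2}6\Bigr)+o(1).$$
This is below $-0.2$ at $\theta=0$ and above $0.5$ at $\theta=1$. By continuity we can fix $\theta$ so that
$$\int u\,d\nu=0,\qquad A(y_*)=0,\qquad A'(y_*)\ge c\epsilon^2,\qquad \sup_Y|A'|\le C\epsilon^2.\tag{12}$$
Equations (6) and (11) then also give
$$\kappa_1(0,0)=0,\qquad\partial_y\kappa_1(y,0)\ge c\epsilon.\tag{13}$$

### C. Oscillation of the replicon eigenvalue

To eliminate the temperature from (3), define on $Y\times[0,\infty)$ the continuous functions
$$Z=yE_v\kappa_1^2-vE_v\kappa_2,\qquad\beta^2=\frac y{E_v\kappa_2},\qquad\lambda=1-\frac{yE_v\kappa_2^2}{E_v\kappa_2}.$$
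A zero of $Z$ with $y>0$ is exactly a solution of (3) at this $\beta$. By (13), the only zero with $yv=0$ is the origin, where $\lambda=1$. For each $v>0$, Eq. (1) gives $Z(0,v)<0<Z(3/4,v)$, so there is a zero with this $v$.

**Lemma 3.** *The zeros of $Z$ have the following properties.*

1. *Always $\beta<\beta_*$, and $\beta\to\beta_*$ as $v\to\infty$.*
2. *If $\beta\le\beta_0$, then $\lambda>0$.*
3. *If $\beta\ge\beta_0$, then $v>10$, and no other zero has the same $\beta$.*
4. *For all sufficiently large $v$, $\lambda>0$ if $\eta_v=1$, and $\lambda<0$ if $\eta_v=e^{-1/\epsilon}$.*

*Proof.* We may exclude the origin. By (9), the equation $Z=0$ reads
$$M(y)=-v^{-1}E_v\bigl[(2ya_\pm-1)x\psi+y\psi^2\bigr].\tag{14}$$
Since $|\psi|\le C\epsilon$, zeros with $v\ge1$ satisfy
$$|y-y_*|+|\beta^{-2}-\beta_*^{-2}|\le C\epsilon/\sqrt v.\tag{15}$$
Also $\beta^{-2}>\bar a/y\ge\beta_*^{-2}$. This proves (1).

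For (2), suppose first that $v\ge1$. Equation (15) gives $v\le C\epsilon^{-2}$, so $\eta_v\ge c$. Then (7), the first equality in (8) and the Cauchy–Schwarz inequality give $E_v\psi^2\ge c\epsilon^2$. Equations (10), (12) and (15) yield $D\ge c\epsilon^2-C\epsilon^3>0$.

Now suppose $v<1$, and recall that $\kappa_2=a+O(\epsilon)$ uniformly. Equation (1) gives $yE_v\kappa_2\le1$, hence $y\le\frac12+C\epsilon$. If $y<\frac12-C\epsilon$, then $\lambda\ge1-y\sup\kappa_2>0$. Otherwise $|y-y_*|\le C\epsilon$. By (13) and $|\psi'|\le C\epsilon$, we then have $\psi\ge c\epsilon$ on a fixed neighbourhood of $0$. Again $D\ge c\epsilon^2-C\epsilon^3>0$.

For (3), the condition $\beta\ge\beta_0$ gives $E_v\kappa_2-\bar a\le\epsilon^2$. For $v\le10$ this difference is at least $c\epsilon$, by (7). Thus $v>10$. Moreover,
$$f_{yy}=\tfrac14E_v\operatorname{Var}(u^2)-\frac1{2\beta^2},\qquad\operatorname{Var}(u^2)=\kappa_4+4\kappa_1\kappa_3+2\kappa_2^2+4\kappa_1^2\kappa_2.\tag{16}$$
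By Eq. (1) and Lemma 2, $E_v\operatorname{Var}(u^2)>12$ for $v\ge10$. So on $Y\times[10,\infty)$ the function $f$ is strictly convex in $y$ and strictly concave in $v$. It has at most one critical point there.

For (4), fix $\epsilon$ and let $v\to\infty$. By Lemma 2 and Eq. (5), $\psi(\sqrt vz)-c_\pm\eta_v\to0$ boundedly for $z\ne0$. Equation (14) gives
$$y-y_*=-\frac{K\eta_v+o(1)}{M'(y_*)\sqrt{2\pi v}},\qquad K=(2y_*a_+-1)c_+-(2y_*a_--1)c_-=\sqrt{2\pi}\,\epsilon+O(\epsilon^2),$$
with $a_\pm,c_\pm$ evaluated at $y_*$. Inserting this in (10), we obtain the key relation
$$D=\frac{c_+^2+c_-^2}2\,\eta_v^2-\frac{KA'(y_*)}{2\pi M'(y_*)}\,\eta_v+o(1).\tag{17}$$
The first coefficient lies between $c\epsilon^2$ and $C\epsilon^2$, and the second between $c\epsilon^3$ and $C\epsilon^3$. The first term dominates when $\eta_v=1$, and the second when $\eta_v=e^{-1/\epsilon}$. ∎

### D. Passage to a finite operator

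Fix $\epsilon$ small in terms of $\tau$, so that in particular $\beta_*/\beta_0<1+\tau$. By Lemma 3 we can choose
$$\beta_0<\beta_1<\dots<\beta_{2k}<\beta_*$$
such that the zero of $Z$ with $\beta=\beta_j$ has $(-1)^j\lambda>0$ for $1\le j\le 2k$. Put $T_+=1/\beta_0$ and $T_-=1/\beta_{2k}$.

Choose $V$ so that all zeros with $v\ge V$ have $\beta>\beta_{2k}$. As $v'\to\infty$, $E_{v'}\Phi_y/v'\to\bar a/2$ uniformly in $y$, while $E_v\kappa_2>\bar a$. Hence there are $V'>V$ and $\omega>0$ with
$$E_{v'}\Phi_y\le v'\bigl(\tfrac12E_v\kappa_2-\omega\bigr)\qquad(y\in Y,\ v\le V,\ v'\ge V').\tag{18}$$
Let $\Omega=Y\times[0,V'+1]$.

Cut the line into $n$ intervals of $\nu$-mass $1/n$, with $n$ even. **The eigenvalues of $\hat U$ are the conditional means of $\nu$ on these intervals.** Then $\operatorname{Tr}\hat U=0$. The eigenvalue law $\nu_n$ converges weakly to $\nu$, and Jensen's inequality gives
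$$0\le\Phi_y^{(n)}\le\Phi_y\le C(1+x^2)\qquad(0\le y\le0.85).\tag{19}$$
For $y\in Y$ it follows that $\langle e^{u^2/20}\rangle^{(n)}_{y,x}\le e^{C(1+x^2)}$. Hence $\langle|u|^j\rangle^{(n)}_{y,x}\le C_j(1+|x|)^j$, uniformly in $n$. The tilted moments converge locally uniformly in $(y,x)$, and $E_v$-averages of polynomials in them converge uniformly on $\Omega$.

**Lemma 4.** *For large $n$, the quantities built from $\nu_n$ satisfy the following on $\Omega$.*

* **(a)** *$E_v\kappa_4<0$ and $|E_v\kappa_2-a|<1/100$. If $v\ge10$, then $E_v\operatorname{Var}(u^2)>12$.*
* **(b)** *$\kappa_1(y,0)>0$ for $y>0$. The function $\rho(y)=\langle u^2\rangle_{y,0}$ satisfies $\rho''>1$ and $\rho'<\kappa_2(y,0)^2$.*
* **(c)** *$6(E_v\kappa_2\kappa_3^2)^2<E_v\kappa_4^2\;E_v\kappa_2^4$.*
* **(d)** *For $\ell=y+v$ and $\mu=\delta_v$, one has $\Gamma''<0$ on $(v,\ell]$.*
* **(e)** *$E_{v'}\Phi_y<\frac12v'E_v\kappa_2$ for $v\le V$ and every $v'\ge V'$.*
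* **(f)** *A zero of $Z$ has $v<V$ if $\beta\le\beta_{2k}$, has $\lambda>0$ if $\beta\le\beta_0$, has $v>10$ if $\beta\ge\beta_0$, and has $(-1)^j\lambda>0$ if $\beta=\beta_j$.*

*Proof.* For (a)–(c) it suffices to check strict inequalities for $\nu$. Those in (a) were proved above. In (b), the first claim follows from the derivative bound in (13) and the fact that $\nu_n$ has mean zero. For $\nu$ we have $\rho''=2a^3+O(\epsilon)$, and Eqs. (7) and (16) give $\rho'-\kappa_2^2\le-c\epsilon+C\epsilon^2$ at $x=0$.

In (c), the left side for $\nu$ is at most $C\epsilon^4/(1+v)$, by Lemma 2. The right side is at least $c\epsilon^2/\sqrt{1+v}$, because (6) gives $|\kappa_4|\ge c\epsilon$ on a fixed neighbourhood of $0$.

For (d), we have $\Gamma''(s)=\mathbb E(\kappa_3^2-2\kappa_2^3)(\ell-s,X_s)$. Since $m=1$ after time $v$, the diffusion is a mixture of Brownian motions with constant drift. Explicitly, $X_s$ has the law of $x+(s-v)u+\sqrt{s-v}\,z'$, where $x\sim N(0,v)$, $u$ is drawn from $\langle\cdot\rangle_{y,x}$, and $z'$ is an independent standard Gaussian. By the moment bounds, the expectation converges uniformly to the same expression for $\nu$. There the integrand is below $-1$, by Lemma 2.

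Property (e) follows from (18) and (19). If (f) failed for infinitely many $n$, a limit point in $\Omega$ of the offending zeros would violate the same statement for $\nu$. ∎

Fix such an $n$. For the rest of this section, all quantities refer to $\nu_n$.

### E. Proof of Theorem 1

Let $0<\beta\le\beta_{2k}$.

*An RS solution exists.* Consider the vector field $(Z,\ \beta^2E_v\kappa_2-y)$ on the boundary of $Y\times[0,V]$. At the origin it equals $(0,\beta^2\kappa_2)$. Apart from this corner, $Z<0$ on the side $y=0$, while $Z>0$ on the sides $v=0$ and $y=3/4$, by (a), (b) and Eq. (1). On the side $v=V$, the second component is negative wherever $Z=0$, by (f).

The field is therefore nonzero on the boundary and crosses the positive vertical ray exactly once. Its winding number is $\pm1$, so it has an interior zero. This is a solution $(y,v)$ of (3) with $v>0$.

For $\beta\in[\beta_0,\beta_{2k}]$ the solution is unique in $\Omega$, by (a), (f) and the convexity argument after (16). By compactness it depends continuously on $\beta$ in this range.

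*Other self-overlaps are excluded.* We claim that
$$P(\ell)<f(y,v)\quad(\ell\ge0,\ \ell\ne y+v),\qquad P(\ell)<0\quad(\ell\ge y+V').\tag{20}$$
For $\ell\ge y$, use $P(\ell)\le f(y,\ell-y)$. By (a), $f(y,\cdot)$ has a strict maximum over $[0,V']$ at $v$. By (e), it is negative from $V'$ on.

For $\ell<y$, use $P(\ell)\le f(\ell,0)$. Put
$$g(t)=2f_y(t,0)=\rho(t)-t/\beta^2,\qquad d=\kappa_2(y,0)-E_v\kappa_2.$$
By (a), $0\le d<1/50$, and (3) gives $g(y)\ge d$. Equations (1) and (3) give $\beta^{-2}\ge(E_v\kappa_2)^2$, so (b) yields $g'(y)\le9d$. Since $g''>1$, for $0\le t\le y$ we obtain
$$g(t)\ge d-9d(y-t)+\tfrac12(y-t)^2\ge d-\tfrac{81}2d^2\ge0.$$
Thus $0=f(0,0)\le f(\ell,0)\le f(y,0)<f(y,v)$. This proves (20).

*The replicon decides the phase.* Suppose $\lambda\ge0$, and take $\ell=y+v$ and $\mu=\delta_v$. On $(0,v)$ we have $\Gamma''=\mathbb E\Psi_{xxx}^2>0$, because a Lipschitz, strictly convex function is not quadratic. On $(v,\ell]$ we have $\Gamma''<0$, by (d). Since $G'(v)=0$ and $G''(v)=-\lambda/\beta^2\le0$, the point $v$ is the unique maximizer of $G$ on $[0,\ell]$.

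The process $(\Psi_{xx}+\Psi_x^2)(s,X_s)$ is a martingale for $s\ge v$. For $s>\ell$ this gives
$$\Gamma(s)\le E_v(\kappa_2+\kappa_1^2)=\ell/\beta^2<s/\beta^2.$$
So $v$ is the unique global maximizer of $G$. By (F2), $P(y+v)=f(y,v)$. By (20), $(y+v,\delta_v)$ is the unique equilibrium.

Suppose instead that $\lambda<0$. Then $\beta>\beta_0$, by (f). Since $F\ge0$, Eq. (20) shows that every equilibrium has $\ell<V'+1$. By Lemma 1 and $\beta<3/4$, an RS equilibrium would give a solution of (3) in $\Omega$ with nonnegative replicon eigenvalue. This contradicts uniqueness, so the temperature is glassy.

Parts 1 and 2 of the theorem now follow from (f). The $k$ intervals are the components of $\{\lambda<0\}$ containing $\beta_1,\beta_3,\dots,\beta_{2k-1}$. At their ends $\lambda=0$.

*FRSB holds near the ends.* Let $\beta$ approach an end, where the unique equilibrium is $(y+v,\delta_v)$. Equilibria stay in a compact set, and their limit points are equilibria. They therefore converge to $(y+v,\delta_v)$. The associated functions $G$ converge locally uniformly to a function whose only maximizer is $v$. Hence $\operatorname{supp}\mu$ shrinks to the point $v>0$.

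Suppose the support has a gap $(s_1,s_2)$. On this gap, Eq. (2) shows that $\Gamma'''$ is uniformly close to
$$E_v\bigl[\kappa_4^2-12m\kappa_2\kappa_3^2+6m^2\kappa_2^4\bigr].$$
By (c), this quadratic polynomial in $m$ has a positive minimum. We now use the third-derivative test for gaps, as in Refs. [2,5]. The function $G''$ is strictly convex on the gap. It is nonpositive at $s_1$ and $s_2$, since both points maximize $G$. So $G''<0$ inside, which contradicts $G'(s_1)=G'(s_2)=0$.

The support is therefore connected. On the glassy side it is not a single point. This proves part 3.

*The asymmetry is small.* The density (4) has the form $e^{-\mathcal V}$ with $|\mathcal V''-1|\le C\epsilon$ almost everywhere. Let $S$ be the increasing map that carries the standard Gaussian to $\nu$. Caffarelli's contraction theorem [20], applied to $S$ and to its inverse, gives $|S'-1|\le C\epsilon$. Both laws are centered, so $|S(z)-z|\le C\epsilon(1+|z|)$.

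Build $\hat U_0$ from the standard Gaussian in the way $\hat U$ was built from $\nu$. It is reflection symmetric, and $\|\hat U_0\|\ge1$ for large $n$. Averaging over each interval gives $\|\hat U-\hat U_0\|\le2C\epsilon\|\hat U_0\|$. This proves part 4. ∎

## III. Discussion

We turn to Theorem 2, which limits where reentrance can occur. Both parts use the Gaussian Hardy identity. For Lipschitz $\phi$ with $\phi(0)=0$ and $v>0$, integration by parts of $(\phi^2/x)'$ gives
$$E_v\phi'^2-v^{-1}E_v\phi^2=E_v(\phi'-\phi/x)^2\ge0.\tag{21}$$
For a finite operator, $\kappa_1$ is bounded and strictly increasing, so equality is impossible for $\phi=\kappa_1$. A solution of (3) with $v>0$ and $\lambda\ge0$ must therefore have $\kappa_1(y,0)\ne0$.

*Proof of Theorem 2, part 1.* With reflection symmetry $\kappa_1(y,0)=0$, so every RS equilibrium has $v=0$ and $\lambda=1-y\rho(y)$. The function $\rho(y)=\langle u^2\rangle_{y,0}$ is positive and nondecreasing. Let $(y_c,\delta_0)$ be the equilibrium at $\beta_c=1/T_c$ with $\lambda=0$. Every RS equilibrium then has $y\le y_c$.

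For $\beta>\beta_c$, let $\mu_\beta$ minimize $\mathcal P_\beta(y_c,\cdot)$. Then
$$F(\beta)\ge\mathcal P_\beta(y_c,\mu_\beta)\ge F(\beta_c)+\tfrac14(\beta_c^{-2}-\beta^{-2})\Bigl(y_c^2-\int s^2d\mu_\beta\Bigr).$$
As $\beta\downarrow\beta_c$, uniqueness of the minimizer gives $\mu_\beta\to\delta_0$. Hence $F'(\beta_c+)\ge y_c^2/(2\beta_c^3)$.

Suppose $(y,\delta_0)$ is an equilibrium at some $\beta>\beta_c$. Then $\delta_0$ also minimizes $\mathcal P_{\beta_c}(y,\cdot)$, because lowering $\beta$ only increases the coefficient of $\int s^2d\mu$. So $F(\beta_c)\ge\mathcal P_{\beta_c}(y,\delta_0)$, and
$$F(\beta)-F(\beta_c)\le\tfrac14y_c^2(\beta_c^{-2}-\beta^{-2})<(\beta-\beta_c)\frac{y_c^2}{2\beta_c^3}.$$
This contradicts the convexity of $F$. ∎

*Proof of Theorem 2, part 2.* Replace $\hat U$ by $\sqrt\beta\,\hat U$, so that $\beta=1$. Suppose that $\sigma^2\ge40$ and that (3) holds with $\lambda\ge0$. Write $\phi=\kappa_1$. Then $0<y\le1$, $E_v\phi^2=v$ and $E_v\phi'^2\le1$.

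Exponential tilting increases the mean of the exponent. Since $\nu$ is centered, $\langle xu+yu^2/2\rangle_{y,x}\ge y\sigma^2/2$, that is,
$$\phi'\ge\sigma^2-\phi^2-2x\phi/y.\tag{22}$$
If $v=0$, then $\phi(0)=0$, and (22) gives the contradiction $\sigma^2\le1$. So $v>0$. After a reflection we may assume $t_0=\phi(0)>0$, and then $v\ge t_0^2/2$.

Split $\phi=\phi_1+\phi_2$ with $\phi_1=\min(\max(\phi,0),t_0)$. We have $\phi_2(0)=0$ and $\phi_1'\phi_2'=0$ almost everywhere. Applying (21) to $\phi_2$ gives
$$vE_v\phi_1'^2\le E_v(\phi^2-\phi_2^2)\le2t_0E_v|\phi|\le2t_0\sqrt v.$$
The operator has a negative eigenvalue, so $\phi$ takes every value in $[0,t_0]$. For such $t$, define $\xi(t)\ge0$ by $\phi(-\xi)=t$, and put $p(t)=\phi'(-\xi)$. Then $\xi'=-1/p$ and $\xi(t_0)=0$. The last two displays give
$$\int_0^{t_0}p\,e^{-\xi^2/t_0^2}dt\le2\sqrt{2\pi}\,t_0,\qquad p\ge40+t(2\xi-t).\tag{23}$$
Wherever $\xi\ge t_0/2$ we have $p\ge40$. Hence $\xi\le(\frac12+\frac1{40})t_0$, and
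$$\int_0^{t_0}p\,dt\le2\sqrt{2\pi}\,e^{0.525^2}\,t_0<\tfrac{20}3t_0.\tag{24}$$
By the Cauchy–Schwarz inequality,
$$\xi(t_0/6)=\int_{t_0/6}^{t_0}\frac{dt}p\ge\frac{(5t_0/6)^2}{20t_0/3}>\frac{t_0}{12}.$$
So $2\xi\ge t$ on $[0,t_0/6]$, and (23) gives $p\ge40$ there. This contradicts (24). The last assertion of the theorem follows from Lemma 1. ∎

We have not tried to optimize the constant $1/40$. For the spin-1 quadrupole, the numerical value $T_c=1.37$ in Ref. [8] corresponds to $T_c/\sigma^2\approx0.69$.

Three questions remain open. Our operators are very large, and we do not know the smallest $n$ that allows reentrance. We have proved FRSB near the ends of each glass window, while in its middle we have proved only that replica symmetry is broken. Finally, Theorem 2 does not exclude reentrance of a symmetric model through first-order transitions.

## IV. Conclusions

In a GSK model without reflection symmetry, the vanishing of the replicon eigenvalue need not determine a unique transition temperature. For suitable finite traceless operators it occurs in equilibrium arbitrarily often, and the RS phase returns arbitrarily close below the first transition. No glass solution can therefore be valid on a relative temperature range common to all $\hat U$. Reflection symmetry forbids melting below an equilibrium AT point, and tracelessness alone guarantees a glass for all $T\le\operatorname{Tr}\hat U^2/(40n)$.
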